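# How Much Mixing Erases the Migration History? A Sharp Exponent for the Sparse ERGM Reference Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butts (2019) obtained the sparse reference model for exponential family random graphs from a process in which individuals migrate rapidly among foci and form ties only where they meet. We ask how rapid migration must be for the network, viewed up to isomorphism, to follow the reference model *given the migration history*. We hold the tie formation rate, the dissolution rate and the limiting mean focus size fixed. For $N$ individuals, the critical migration rate for convergence in total variation then has exponent $\max\{1/2,\,1-1/\rho(d)\}$ in $N$. Here $d$ is the mean degree, and $\rho(d)$ is the limiting edge-to-vertex ratio of the densest subgraph of a sparse Bernoulli graph. The exponent leaves $1/2$ at $d\approx3.588$ and tends to 1 as $d$ grows. If the mean focus size exceeds one, no pattern of movement achieves a smaller exponent for the number of recent contacts per person. If it is below one, the best exponent is $1-1/\rho(d)$, and it is approached by periodic timetables observed at the end of a period.

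## 1 Introduction

The reference model of Krivitsky et al. (2011) is a standard baseline for sparse networks of varying size. It gives every pair of individuals the same small chance of being tied. Butts (2019) supplied a mechanism for this: ties form within small settings, and people move among settings so quickly that their particular movements cease to matter. In a large population, however, no one meets more than a small fraction of the others during the life of a tie. How many encounters are needed before the network stops depending on which ones took place?

We determine the answer up to factors of $N^{o(1)}$, both for Butts's random migration and, apart from one boundary case, for the best possible pattern of movement. Butts's simulations point to excess triangles as the most persistent trace of slow mixing. For all but small mean degrees, we find that the densest part of the network retains a trace for much longer.

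This section sets out the model and the results. Section 2 gives lower bounds for arbitrary movement. Section 3, which contains most of the work, proves the matching upper bound for random migration. Section 4 constructs a timetable for the case of plentiful foci. Section 5 discusses time scales and limitations, and Section 6 concludes.

### 1.1 Background on the Contact Formation Model

There are $N$ individuals and $M$ foci, and each individual occupies one focus at a time. An untied pair forms a tie at rate $r_f$ while it shares a focus. Every tie dissolves at rate $r_\ell$. Under *random migration*, each individual independently chooses a uniformly random focus at rate $r_m$, and the system is observed in equilibrium.

We choose the time unit so that $r_\ell=1$, and write $\kappa=r_f$ and $r=r_m$. Throughout, $\kappa>0$ is fixed, $N\to\infty$, $N/M\to P\in(0,\infty)$, and $d=\kappa P$. The reference model $\mathcal Q$ has independent ties with odds $\kappa/M$. This is the Krivitsky model with edge parameter $\log(\kappa N/M)$, and its tie probability $p$ satisfies $Np\to d$. We write "whp" for "with probability tending to one."

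An *itinerary* $x$ specifies the focus of each individual at each time $t\ge0$ before the observation, with finitely many moves in any bounded interval. For a pair $e$, let $S_e(t)$ indicate that its members share a focus at time $t$, and let $C_e(t)=\int_0^tS_e$. A tie is present when its latest formation event is more recent than its latest dissolution event. Given $x$, ties are therefore independent, with probabilities
$$
p_e=\mathbf E_\tau\big[1-\mathrm e^{-\kappa C_e(\tau)}\big],\qquad \tau\sim\mathrm{Exp}(1).
$$
The expected number of formation events in $[0,\tau]$ is $\lambda_e=\kappa\int_0^\infty \mathrm e^{-t}S_e(t)\,dt$. Given that there is one, memorylessness bounds the expected number of others by $\kappa$. Hence
$$
\lambda_e/(1+\kappa)\le p_e\le\lambda_e. \tag{1}
$$

### 1.2 Itineraries and the Networks They Produce

Put $T=3\log N$. The *contact graph* $H(x)$ consists of the pairs with $C_e(T)>0$, and the *contact volume* $R(x)$ is its mean degree. Thus $R(x)$ is the average number of distinct people met during the last $3\log N$ mean tie lifetimes. Since $\sum_{e\notin H(x)}\lambda_e\le\kappa/N$, whp every tie lies in $H(x)$.

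With names attached, the network can therefore resemble $\mathcal Q$ only if nearly all pairs have met. The interesting question concerns its structure. Let $\mathcal L_x$ be the law of the network, given $x$, after a uniformly random relabelling of the vertices, and set
$$
D(x)=d_{\mathrm{TV}}(\mathcal L_x,\mathcal Q).
$$
If $D(x)\to0$, an analyst who knows everyone's movements still cannot tell the anonymized network from a draw from the reference model. If $D(x)\to1$, the analyst can do so with vanishing error.

Our results involve the following constant.

**Fact** (Anantharam and Salez, 2016; Ding and Du, 2023, Propositions 2.1 and 2.3). *In the Bernoulli graph $G(N,d/N)$, the maximum edge-to-vertex ratio over all subgraphs converges in probability to a constant $\rho(d)$. The function $\rho$ is continuous, equals 1 for $d\le1$, and is strictly increasing for $d\ge1$. For $d>1$, whp the maximum is attained on at least $c_dN$ vertices, where $c_d>0$.*

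By monotonicity and continuity, the maximum ratio has the same limit under $\mathcal Q$. Define
$$
\beta^*=\max\Big\{\frac12,\ 1-\frac1{\rho(d)}\Big\}.
$$

**Theorem 1 (arbitrary movement).** *Fix $\beta\ge0$, and take any sequence of itineraries with $R(x)\le N^\beta$. If $\beta<1-1/\rho(d)$, then $D(x)\to1$. If $P>1$, the same conclusion holds whenever $\beta<\beta^*$.*

**Theorem 2 (random migration).** *Let $X$ be the itinerary generated by random migration at rate $r=r(N)$.*

*(a) If $r\le N^\beta$ for a fixed $\beta<\beta^*$, then $D(X)\to1$ in probability.*

*(b) If $r\ge N^\beta$ for a fixed $\beta>\beta^*$, then $D(X)\to0$ in probability.*

**Theorem 3 (a timetable).** *Suppose that $P<1$ and $\beta>1-1/\rho(d)$. There are periodic itineraries, with period independent of $N$, for which $D(x)\to0$ when the network is observed at the end of a period. For large $N$, each individual meets at most $N^\beta$ others and moves at most $N^\beta$ times per period.*

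Under random migration, a pair has on average $1+2rT$ opportunities to meet in $[0,T]$, each succeeding with probability $1/M$. Thus
$$
\mathbf E R(X)=O(1+r\log N). \tag{2}
$$
For $P>1$, Theorems 1 and 2 therefore show that random migration has the best contact volume exponent of any itinerary.

### 1.3 Relation to Earlier Work

Butts (2019) establishes independence of ties as $r\to\infty$ and studies finite rates by simulation. Butts (2020) extends the fast migration limit to reciprocity and other degree scalings; see also the review by Butts (2022). These works do not give a threshold in $N$. Work on detecting latent structure through triangles (Bubeck et al., 2016; Brennan et al., 2020) averages over the latent variables, whereas we condition on them. Srivatsa and Hicks (2012) show empirically that mobility records can be matched to social networks.

The closest mathematical result is that of Ding and Du (2023), who build on Wu et al. (2023). They show that $\rho$ determines when correlation between two unlabelled Bernoulli graphs is detectable. We take from them the ideas of testing and truncating by the densest subgraph. Section 2.1 applies their test to an arbitrary contact graph, and Lemma 5 is a version of their argument for two graphs of unequal density. Our overlap count also draws on Riordan's (2000) second moment method for spanning subgraphs, where the ratio of edges to vertices minus two plays the same role.

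These second moment arguments use independence of the edges of the underlying graph. Contacts under random migration are dependent, since they come in overlapping cliques and each individual is in one place at a time. Section 3 handles this by working with individual stays in foci, whose locations are independent.

## 2 Lower Bounds for Arbitrary Itineraries

### 2.1 A Global Obstruction: the Densest Subgraph

Suppose that $R(x)\le N^\beta$ with $0\le\beta<1-1/\rho(d)$, so that $d>1$. Choose $\gamma$ with $1/(1-\beta)<\gamma<\rho(d)$. Apply the Fact at a mean degree slightly below $d$. It shows that, for some $c>0$, a draw from $\mathcal Q$ whp has a subgraph with $v\ge cN$ vertices and $k=\lceil\gamma v\rceil$ edges.

The graph $H(x)$ has at most $N^{1+\beta}$ edges. We take a union bound over $v$ of its vertices, $k$ of its edges among them, and injections of those vertices into the population. The $\mathcal Q$-probability that some subgraph of the above kind has a copy in $H(x)$ is then at most
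$$
\sum_{cN\le v\le N}2^N\binom{\lfloor N^{1+\beta}\rfloor}{k}N^vp^k
\le\sum_{cN\le v\le N}2^N\big[N\,(CN^{\beta-1})^{\gamma}\big]^v=o(1),
$$
because $\gamma(1-\beta)>1$. (Here and below, $C$ denotes a constant that may change from line to line.)

So the event that the network is isomorphic to a subgraph of $H(x)$ has probability $o(1)$ under $\mathcal Q$ and $1-o(1)$ under $\mathcal L_x$. This proves the first assertion of Theorem 1.

### 2.2 A Local Obstruction: Crowded Foci

Let $n_3(t)$ count the pairs that, at time $t$, share a focus with at least three occupants. Put $\Gamma(x)=\kappa\int_0^\infty \mathrm e^{-t}n_3(t)\,dt$.

**Proposition 1.** *If $R(x)\le N^\beta$ and $\Gamma(x)\ge cN$, for fixed $\beta<1/2$ and $c>0$, then $D(x)\to1$.*

*Proof.* By passing to subsequences, we may treat cases separately. Suppose first that $\sum_jp_{ij}>\log^2N$ for some $i$. Then $i$ whp has degree above $\log N$, whereas under $\mathcal Q$ whp no vertex does. We may thus assume that all these sums are at most $\log^2N$.

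Call a pair *heavy* if $\lambda_e\ge cN^{-\beta}/3$, and *light* otherwise. As $H(x)$ has at most $N^{1+\beta}/2$ edges, the light pairs have total $\lambda$-weight at most $cN/6+o(1)$.

Call a heavy pair *closed* if it belongs to a triangle of heavy pairs. The other heavy pairs form a triangle-free graph. By Mantel's theorem, they account for at most $\lfloor n^2/4\rfloor\le\frac23\binom n2$ of the pairs in a focus with $n\ge3$ occupants. Integrating over time, the light and closed pairs together have weight at least $\Gamma(x)/3$. The closed pairs therefore have weight at least $cN/6-o(1)$.

Each closed pair lies in a triangle whose other two pairs are heavy. By (1), the number $t_\triangle$ of triangles in the network satisfies $\mathbf Et_\triangle\ge c'N^{1-2\beta}$ for some $c'>0$. Only triangles sharing an edge are correlated, so
$$
\mathrm{Var}(t_\triangle)\le\mathbf Et_\triangle\Big(1+3\max_{i\ne j}\sum_lp_{il}p_{jl}\Big)\le(1+3\log^2N)\,\mathbf Et_\triangle .
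$$
Hence $t_\triangle\to\infty$ in probability. Under $\mathcal Q$ its mean is bounded. ∎

Now let $P>1$, so that $d>\kappa$. Foci with exactly two occupants hold at most $N/2$ pairs at any time, so $\sum_e\lambda_e\le\kappa N/2+\Gamma(x)$. If $\Gamma(x)\le(d-\kappa)N/4$, the number of ties has mean and variance at most $(d+\kappa)N/4$. Under $\mathcal Q$ it concentrates at the larger value $dN/2$, so $D(x)\to1$. Otherwise Proposition 1 applies whenever $\beta<1/2$. This completes the proof of Theorem 1.

Random migration produces crowded foci for every $P$. At a fixed time, the number of foci with exactly three occupants has mean $(1+o(1))NP^2\mathrm e^{-P}/6$. Its variance is $O(N)$ by the Efron–Stein inequality. Its average against $\mathrm e^{-t}dt$ has the same mean and no larger variance, so $\Gamma(X)\ge cN$ whp for some $c>0$.

If $r\le N^\beta$ with $\beta<\beta^*$, then (2) gives $R(X)\le N^{\beta'}$ whp for some $0<\beta'<\beta^*$. Section 2.1 and Proposition 1 hold for every sequence of itineraries satisfying their hypotheses, and hence uniformly over such itineraries. Theorem 2(a) follows.

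## 3 The Upper Bound for Random Migration

We now prove Theorem 2(b). We first replace the conditional law of the network by a simpler exponential family and bound its normalizing factor. We then estimate the first two moments of a truncated likelihood ratio.

Fix $\alpha$ with $\beta^*<\alpha<\min\{\beta,1\}$, and put
$$
h=N^{-\alpha},\qquad \delta=Nh^2,\qquad \eta=\delta^{1/3}.
$$
All three are negative powers of $N$, and $1/N\le h\le\delta$. Sections 3.1–3.3 need only $1/2<\alpha<\min\{\beta,1\}$.

An individual's migration times divide $[0,T]$ into intervals, which we call the *stays* owned by that individual. Some stay is longer than $h$ with probability $O(NTh^{-1}\mathrm e^{-rh/2})=o(1)$. We condition on migration times for which no stay is this long, and all estimates are uniform over such times. The remaining randomness is the family $\xi=(\xi_a)$ of foci occupied during the stays. These are independent and uniform. Write $I_{ab}=\mathbf 1\{\xi_a=\xi_b\}$, and note that these indicators are pairwise independent.

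A *link* is an unordered pair $ab$ of stays with different owners. Its weight is $J_{ab}=\kappa\int_{a\cap b}\mathrm e^{-t}dt$, and we set $J_{ab}=0$ for stays with the same owner. The links between any two individuals have total weight $\kappa_T=\kappa(1-\mathrm e^{-T})$. For every stay $a$ and individual $j$,
$$
\sum_{b\text{ owned by }j}J_{ab}\le\kappa h,\qquad\text{and so}\qquad\sum_bJ_{ab}\le\kappa Nh. \tag{3}
$$
For a pair $e$, let $w_e$ be the sum of $J_{ab}I_{ab}$ over the links between its members. Its mean is $\bar w=\kappa_T/M$. Define
$$
W=\sum_ew_e,\qquad\mu=\mathbf EW=\binom N2\bar w,\qquad V=\frac1M\sum_{ab}J_{ab}^2\le\kappa h\mu=O(Nh).
$$
For a set $B$ of links, write $J(B)=\sum_{ab\in B}J_{ab}$ and $I_B=\prod_{ab\in B}I_{ab}$.

### 3.1 Reduction to an Exponential Family

Let $\widetilde{\mathcal L}_\xi$ be the law, after random relabelling, of a graph whose ties are independent with odds $w_e$. Let $\widetilde{\mathcal Q}$ have independent ties with odds $\bar w$. Since $\mathrm e^{-T}=N^{-3}$, we have $d_{\mathrm{TV}}(\mathcal Q,\widetilde{\mathcal Q})\to0$. Put
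$$
Z=\prod_e\frac{1+\bar w}{1+w_e},\qquad \mathcal E=\{\log Z\le\mu-W+V/2+\eta\}.
$$

**Lemma 1.** *We have $\mathbf E\,d_{\mathrm{TV}}(\mathcal L_X,\widetilde{\mathcal L}_\xi)\to0$ and $\Pr(\mathcal E)\to1$.*

*Proof.* For $e=ij$, let $Y_e=\kappa C_e(\min\{\tau,T\})$, so that $w_e=\mathbf E_\tau Y_e\le\kappa$. Condition on $\tau$ and on the foci of $i$. Then $Y_e$ is a sum of independent terms in $[0,\kappa h]$, one for each stay of $j$, with total mean $y\le\kappa\tau/M$. Its third moment is at most $(\kappa h)^2y+3\kappa hy^2+y^3$. Consequently
$$
\sum_e\mathbf EY_e^3=O(\delta). \tag{4}
$$

The probability $p'_e=\mathbf E_\tau[1-\mathrm e^{-Y_e}]$ is within $N^{-3}$ of $p_e$. Both $p'_e$ and $w_e/(1+w_e)$ lie in $[w_e-\mathbf E_\tau Y_e^2,\ w_e]$. They coincide if $w_e=0$. Otherwise the $\chi^2$ divergence between the corresponding Bernoulli laws is at most
$$
(1+\kappa)^2\,\frac{(\mathbf E_\tau Y_e^2)^2}{\mathbf E_\tau Y_e}\le(1+\kappa)^2\,\mathbf E_\tau Y_e^3 .
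$$
Relative entropy is at most $\chi^2$ divergence and adds over independent ties. The first assertion now follows from (4) and Pinsker's inequality.

For the second, expanding the logarithms gives
$$
\log Z\le\mu-W+\tfrac12\sum_e(w_e^2-\bar w^2)+O(1/N).
$$
The sum has mean $\sum_e\mathrm{Var}(w_e)\le V$. Its variance is $O(\delta)$, for the following reasons.

- The diagonal terms total at most $\sum_e\mathbf Ew_e^4\le\kappa\sum_e\mathbf EY_e^3$.
- Disjoint pairs are independent.
- Given the foci of $i$, the variables $w_{ij}^2$ and $w_{il}^2$ are independent, with means in $[\bar w^2,\bar w^2+\kappa h\bar w]$. Each of these $O(N^3)$ covariances is thus at most $(\kappa h\bar w)^2$.

Since $\delta=o(\eta^2)$, Chebyshev's inequality completes the proof. ∎

### 3.2 The Normalizing Factor

The quantity $V$ may be a positive power of $N$, so we need the Laplace transform of $W$ with the correct second order term. We obtain it by differentiating its logarithm, as in Janson (1990).

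**Lemma 2.** *Give the elements of a finite set independent uniform labels in $\{1,\dots,M\}$, and let $I_{ab}$ indicate equal labels. Let $U=\sum_{ab}K_{ab}I_{ab}$, summed over unordered pairs, where $K_{ab}\ge0$ and $\sum_bK_{ab}\le\sigma M$ for all $a$. If $\sigma\le1/2$, then*
$$
\log\mathbf E\,\mathrm e^{-U}\le-(1-4\sigma^2)\,\mathbf EU+\frac1{2M}\sum_{ab}K_{ab}^2 .
$$

*Proof.* For $t\in[0,1]$, tilt the law of the labels by $\mathrm e^{-tU}$. Given all other labels, those of $a$ and $b$ have joint law proportional to $\phi(y)\psi(y')\mathrm e^{-tK_{ab}\mathbf 1\{y=y'\}}$. Here $\phi(y)$ is $\exp(-t\sum K_{aa'})$, the sum running over the other elements $a'$ with label $y$, and $\psi$ is defined likewise for $b$.

Write $\langle\cdot\rangle$ for the uniform average. Both functions take values in $[0,1]$, and $\langle\phi\rangle,\langle\psi\rangle\ge1-\sigma$. Therefore
$$
\langle\phi\psi\rangle\ge\langle\phi\rangle+\langle\psi\rangle-1\ge\langle\phi\rangle\langle\psi\rangle-\sigma^2 .
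$$
The tilted probability that $I_{ab}=1$ is thus at least
$$
\frac{\mathrm e^{-tK_{ab}}\langle\phi\psi\rangle}{M\langle\phi\rangle\langle\psi\rangle}\ge\frac{1-4\sigma^2-tK_{ab}}M .
$$
The derivative of $-\log\mathbf E\,\mathrm e^{-tU}$ is the tilted mean of $U$. Multiply the last bound by $K_{ab}$, sum over pairs, and integrate over $t$. ∎

Let $B$ be a set of $O(N)$ links, viewed as a graph on all the stays. Let $n(B)$ count the stays in components with more than three stays. We claim that, for $\theta\in\{1,2\}$,
$$
\log\mathbf E\big[\mathrm e^{-\theta(W-\mu)}\,\big|\,I_B=1\big]\le-\theta J(B)+\frac{\theta^2V}2+O\big(\delta+h\,n(B)\big). \tag{5}
$$

Given $I_B=1$, the components of $B$ occupy independent uniform foci. Discard those with more than three stays. Give each pair of remaining components the total weight of the links between them, and let $W'$ be the total weight of the pairs that share a focus. Links of $B$ lie within components, so $W\ge J(B)+W'$. Three estimates follow from (3).

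- The new weights are at most $9\kappa h$, and their row sums are at most $3\kappa Nh$.
- The omitted links either touch a discarded stay or lie within one of $O(N)$ small components. Hence $\mu-O(h\,n(B)+h)\le\mathbf EW'\le\mu$.
- Weights involving a non-singleton component total $O(N^2h)$. The sum of all squared weights, divided by $M$, is therefore at most $V+O(\delta)$.

Lemma 2, applied to $\theta W'$ with $\sigma=O(h)$, gives (5).

### 3.3 The First Moment

Let $g$ be a graph on $N$ vertices with $m$ edges. A *random lift* of $g$ is generated in two steps. First choose a uniform bijection $\pi$ from its vertices to the individuals. Then, independently for each edge $ij$, choose a link $ab$ between $\pi(i)$ and $\pi(j)$ with probability $J_{ab}/\kappa_T$. We use $A$ for both the lift and its set of $m$ links. The likelihood ratio is
$$
\Lambda(g,\xi)=\frac{\widetilde{\mathcal L}_\xi(g)}{\widetilde{\mathcal Q}(g)}=Z\,\mathbf E_\pi\prod_{e\in g}\frac{w_{\pi e}}{\bar w}=Z\,M^m\,\mathbf E_AI_A .
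$$
Call a lift *good* if each component of $A$ has at most two links and $|J(A)-V|\le\eta$.

Draw $\xi$ and $g\sim\widetilde{\mathcal Q}$ independently, draw a random lift of $g$, and reweight the outcome by $ZM^mI_A$. Denote the resulting law by $\Pr^*$. Under this law, given $\xi$, the graph $g$ has law $\widetilde{\mathcal L}_\xi$. Moreover, the pairs $e$ of individuals contribute to $A$ independently. Each contributes its link $ab$ with probability $J_{ab}I_{ab}/(1+w_e)$, and no link with probability $1/(1+w_e)$.

**Lemma 3.** *Under $\Pr^*$ the lift is good whp, and the marginal law of $g$ is within $o(1)$ of $\widetilde{\mathcal Q}$ in total variation.*

*Proof.* A set $B$ of links lies in $A$ with probability at most $\mathbf EI_B\prod_{ab\in B}J_{ab}$. By (3), the expected number of three-link trees in $A$ is $O(\mu(Nh/M)^2)$, and the expected number of triangles is $O(\mu(Nh/M)h)$. Both are $O(\delta)$, so whp all components have at most two links.

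The sum $\sum J_{ab}^2I_{ab}$ has mean $V$ and variance at most $(\kappa h)^3\mu$. It exceeds $\mathbf E^*[J(A)\mid\xi]$ by an amount between 0 and $\kappa h\sum_ew_e^2$, and this upper bound has mean $O(\delta)$. The conditional variance of $J(A)$ has mean at most $\sum J_{ab}^3/M=O(\delta)$. Hence $\mathbf E^*|J(A)-V|=O(\sqrt\delta)=o(\eta)$, and the lift is good whp.

Also $m\le2\mu$ whp, because $\mathrm{Var}(W)\le V$ and, given $\xi$, the mean and variance of $m$ are at most $W$. Consider a good lift of any graph with $m\le2\mu$. It is a forest, so $\mathbf E_\xi I_A=M^{-m}$. By (5) with $\theta=1$,
$$
\mathbf E_\xi\big[\mathbf 1_{\mathcal E}ZM^mI_A\big]\le\exp\big(V/2+\eta-J(A)+V/2+O(\delta)\big)\le1+o(1).
$$
Thus, after an event of probability $o(1)$ is removed, $\Pr^*$ gives each $g$ mass at most $(1+o(1))\widetilde{\mathcal Q}(g)$, uniformly in $g$. ∎

### 3.4 The Overlap of Two Lifts

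The densest subgraph now enters. Since $\alpha>\beta^*$, we may choose $\gamma$ with
$$
\max\{2,\rho(d)\}<\gamma<\frac1{1-\alpha}.
$$
Put $\varepsilon=1/\gamma-(1-\alpha)$, so that $0<\varepsilon<\alpha-1/2$, and put $\Delta=\log N$. Call $g$ *typical* if:

1. $|m-\mu|\le\sqrt N\log N$;
2. its maximum degree and its number of triangles are at most $\Delta$;
3. every subgraph with $v\ge3$ vertices, other than a triangle, has at most $\gamma(v-2)$ edges.

A draw from $\widetilde{\mathcal Q}$ is typical whp. The first two conditions are standard. The third is immediate for $v=3$, and it follows from the Fact for $v$ above a large constant. For the remaining $v$, a first moment bound shows that whp every subgraph on $v$ vertices has at most $v\le2(v-2)$ edges.

Let $A$ and $A'$ be independent random lifts of $g$. Form the multigraph on stays with links $A\uplus A'$, in which a link used by both lifts appears twice and is called *double*. Let $\nu$ be its cycle rank, that is, edges minus vertices plus components. Put $M_+=M^{1+h}=O(N)$.

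**Lemma 4.** *Uniformly over typical $g$,*
$$
\mathbf E\big[M_+^{\nu};\ A,A'\text{ good}\big]\le\mathrm e^{V+o(1)}.
$$

*Proof.* Take two good lifts. Let $\mathcal C$ be the multigraph of links that lie on cycles, counting a double link as a cycle of length two. It has cycle rank $\nu$, and each of its stays has degree at least two. Let $S$ and $S'$ be the subgraphs of $g$ formed by the edges whose links in $A$ and $A'$, respectively, belong to $\mathcal C$.

The *diagram* of the two lifts records three things:

- the subgraphs $S$ and $S'$;
- which vertices of $S$ and of $S'$ are sent to the same individual (we identify these and call them *shared*);
- which edge ends of $S$ and $S'$ are sent to the same stay.

The diagram determines $\mathcal C$ as an abstract multigraph. Call a double link *isolated* if its edges form entire components of both $S$ and $S'$. Such a link is a component of $\mathcal C$ and contributes one to $\nu$. Deleting all isolated double links gives the *reduced diagram*.

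In Steps 1–3, $\mathcal D$ is a reduced diagram arising from some pair of good lifts, and $\mathcal C,S,S'$ refer to $\mathcal D$. Let $k$ be the total number of edges in $S$ and $S'$, $f$ the number of double links, and $u$ the number of shared vertices. Let $\mathcal C$ have $c$ components and cycle rank $\nu_0$. We say that $\mathcal D$ *occurs* if all the coincidences it records hold. For falling factorials we use
$$
(N)_n\ge N^n\mathrm e^{-n^2/N}\qquad(0\le n\le N), \tag{6}
$$
which follows from $\int_0^y-\log(1-t)\,dt\le y^2$.

*Step 1: the probability of a diagram.* The bijections agree on the shared vertices with probability $1/(N)_u$. Given the bijections, expose the links of each component of $\mathcal C$ in a connected order. Each link after the first must contain a stay that is already determined. By (3), this has probability at most $\kappa h/\kappa_T\le2h$. Hence
$$
M_+^{\nu_0}\Pr(\mathcal D\text{ occurs})\le C^kN^{-u+\nu_0-\alpha(k-c)}. \tag{7}
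$$

Consider a component of $\mathcal C$ with $v$ stays and $l$ distinct links, of which $f_1$ are double. Then $l\le2v-3$. This is clear for $v\le3$. For $v\ge4$ it holds because each good lift has at most $\lfloor2v/3\rfloor$ links on $v$ stays. The component's contribution to $\nu_0-\alpha(k-c)$ is therefore
$$
(1-\alpha)f_1+(l-v+1)-\alpha(l-1)\le(1-\alpha)f_1-(\alpha-\tfrac12)(l-1).
$$
We have $l-1\ge(l-f_1)/2$, since $l=1$ forces $f_1=1$. Summing over components gives
$$
\nu_0-\alpha(k-c)\le(1-\alpha)f-\frac\varepsilon2(k-2f)=\frac f\gamma-\frac{\varepsilon k}2. \tag{8}
$$

*Step 2: the number of shared vertices.* Let $\Phi$ be the graph on the shared vertices whose edges are those carrying double links. It is a subgraph of both $S$ and $S'$. Let $z$ be its number of components, including isolated vertices. Let $s$ and $s'$ count the triangle-free components of $S$ and $S'$. We claim that
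$$
\max\{s+s',z\}-u\le-f/\gamma. \tag{9}
$$

Each link of $A$ in $\mathcal C$ lies in a maximal path of such links, of length one or two. The end stays of this path have degree at least two in $\mathcal C$, so they meet links of $A'$ in $\mathcal C$. Thus every edge of $S$ lies on a path in $S$, of length one or two, whose ends are distinct shared vertices. This has two consequences, which also hold for $S'$.

(i) Every component of $S$ has at least two shared vertices.

(ii) If a triangle-free component has exactly two shared vertices and they are adjacent, then it is a single edge.

Let $F$ range over the components of $\Phi$ that have an edge, and let $F$ have $v_F$ vertices and $f_F$ edges. Let $K$ be a component of $S$ or $S'$, with $u_K$ shared vertices. Say that $F$ *fills* $K$ if $K$ is triangle-free and its shared vertices are exactly those of $F$. Then
$$
\mathbf 1\{K\text{ is triangle-free}\}-\frac{u_K}2\le\sum_{F\subseteq K}\frac{1+\mathbf 1\{F\text{ fills }K\}-v_F}2 .
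$$
If $K$ contains no $F$, this follows from (i). If it contains at least two, it follows from $u_K\ge\sum v_F$. If it contains exactly one, then $F$ fills $K$, or $K$ has a triangle, or $u_K\ge v_F+1$. The inequality holds in each case.

Let $a_F\in\{0,1,2\}$ be the number of components that $F$ fills. Summing over all components of $S$ and $S'$, we obtain
$$
s+s'-u\le\sum_F\big(1+a_F/2-v_F\big).
$$
The same bound holds for $z-u=\sum_F(1-v_F)$. Each term on the right is at most $-f_F/\gamma$:

- If $F$ is a single edge, then $a_F\le1$ by (ii), because $\mathcal D$ has no isolated double link. The term is at most $-1/2$.
- If $F$ is a triangle, then $a_F=0$, and the term is $-2$.
- Otherwise the term is at most $2-v_F\le-f_F/\gamma$, because $g$ is typical.

This proves (9). Combining (7)–(9),
$$
M_+^{\nu_0}\Pr(\mathcal D\text{ occurs})\le C^kN^{-\max\{s+s',z\}-\varepsilon k/2}. \tag{10}
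$$

*Step 3: the number of diagrams.* Fix $k\ge1$ and $s,s',z$. To specify $S$, choose roots for its triangle-free components, in at most $N^s/s!$ ways. For each other component choose a root on a triangle, in at most $3\Delta$ ways. Then choose the component sizes, and for each component a walk from its root that traverses every edge twice. This gives at most $\Delta^{O(k)}N^s/s!$ possibilities, and similarly for $S'$.

There are $2^{O(k)}$ ways to mark the shared vertices and the doubled edges in $S$ and $S'$. The identification of shared vertices is then an isomorphism between two copies of $\Phi$. It is specified by matching their components ($z!$ ways), choosing the image of one vertex in each (at most $2^u$ ways in all), and extending along spanning trees (at most $\Delta^u$ ways). Finally, at most $2\Delta$ edge ends go to any individual, so there are at most $(2\Delta)^{2k}$ ways to group the ends into stays.

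Since $z\le u\le\min\{2k,N\}$ and $(s+s')!\le2^ks!\,s'!$, the number of diagrams is at most
$$
\Delta^{O(k)}N^{s+s'}\frac{z!}{s!\,s'!}\le\Delta^{O(k)}N^{\max\{s+s',z\}}.
$$
There are at most $(2k+1)^3$ choices of $(s,s',z)$. Including the empty diagram, (10) yields
$$
\sum_{\mathcal D}\mathrm e^{4k}M_+^{\nu_0}\Pr(\mathcal D\text{ occurs})\le1+\sum_{k\ge1}\big(\Delta^CN^{-\varepsilon/2}\big)^k=1+o(1). \tag{11}
$$

*Step 4: isolated double links.* Fix $\mathcal D$. Condition on a good first lift and on the restriction of the second lift to $S'$. These determine whether $\mathcal D$ occurs. Let $n\le2k$ be the number of vertices of $S'$.

To add $j$ isolated double links, we choose an unordered set of $j$ triples. Each triple consists of a link $ab\in A$, an edge of $g$ that the second lift is to send to $ab$, and an orientation. The chosen edges must be vertex-disjoint from one another and from $S'$. A given choice has conditional probability at most
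$$
\frac1{(N-n)_{2j}}\prod\frac{J_{ab}}{\kappa_T}.
$$
By (6), $(N-n)_{2j}\ge(N)_{n+2j}/N^n\ge N^{2j}\mathrm e^{-4k-8j^2/N}$. Summing over the choices and multiplying by $M_+^j$ gives at most
$$
\mathrm e^{4k+8j^2/N}\,\frac{V_+^j}{j!},\qquad V_+=\frac{2mM_+(V+\eta)}{\kappa_TN^2}\le\frac m\mu M^h(V+\eta)=V+o(1).
$$
For the last equality, $V|m-\mu|/\mu=O(\sqrt\delta\log N)$ and $Vh\log M=O(\delta\log N)$.

Choose $\zeta\in(1-\alpha,1/2)$. For $j\le N^\zeta$ we have $\mathrm e^{8j^2/N}=1+o(1)$. For $N^\zeta<j\le N/2$ we have $\mathrm e^{8j^2/N}V_+^j/j!\le(\mathrm e^5V_+/j)^j$, and these terms sum to $o(1)$ because $V_+=O(N^{1-\alpha})$. The sum over $j$ is thus at most $\mathrm e^{4k}\mathrm e^{V+o(1)}$. Summing over $\mathcal D$ by (11) proves the lemma. ∎

### 3.5 Recovering the Reference Model

Define the truncated likelihood ratio
$$
\Lambda'(g,\xi)=\mathbf 1\{g\text{ typical}\}\,\mathbf 1_{\mathcal E}\,ZM^m\,\mathbf E_A[I_A;\ A\text{ good}]\le\Lambda(g,\xi).
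$$
Take $g\sim\widetilde{\mathcal Q}$ independent of $\xi$. By Lemmas 1 and 3,
$$
\mathbf E\Lambda'={\Pr}^*(g\text{ typical},\ \mathcal E,\ A\text{ good})\to1 .
$$

For the second moment, fix a typical $g$ and two good lifts. Let $n_*$ count the stays touched by both. Then
$$
M^{2m}\,\mathbf E_\xi I_{A\cup A'}=M^\nu,\qquad J(A\cup A')\ge2V-2\eta-\kappa hn_*,\qquad n(A\cup A')\le6n_* .
$$
The middle bound holds because $A\cap A'$ is a forest on at most $n_*$ stays. For the last, consider a component of $A\cup A'$ with more than three stays. Each nontrivial component of $A$ or $A'$ within it has at most three stays, one of which is touched by both lifts.

The definition of $\mathcal E$ and (5) with $\theta=2$ now give
$$
\mathbf E_\xi\Lambda'^2\le\mathrm e^{V-4V+2V+o(1)}\ \mathbf E\big[M^\nu\mathrm e^{Chn_*};\ A,A'\text{ good}\big].
$$
Given the first lift and the second bijection, the links of $A'$ are independent. By (3), each touches a stay of $A$ with probability at most $4\Delta h$. Hence $\mathbf E\,\mathrm e^{2Cn_*}\le\mathrm e^{O(N\Delta h)}$. Apply Hölder's inequality with exponents $1+h$ and $(1+h)/h$, followed by Lemma 4:
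$$
\mathbf E_\xi\Lambda'^2\le\mathrm e^{-V+o(1)}\cdot\mathrm e^{V+o(1)}\cdot\mathrm e^{O(\delta\Delta)}=1+o(1).
$$

It follows that $\mathbf E(\Lambda'-1)^2\to0$. Since $\mathbf E|\Lambda-\Lambda'|=1-\mathbf E\Lambda'\to0$, we obtain
$$
\mathbf E\,d_{\mathrm{TV}}(\widetilde{\mathcal L}_\xi,\widetilde{\mathcal Q})=\tfrac12\mathbf E|\Lambda-1|\to0 .
$$
Together with Lemma 1, this proves Theorem 2(b).

## 4 A Timetable for Plentiful Foci

When $P<1$, everyone can have a focus of their own, and the crowding of Section 2.2 can be avoided. We first choose who is to meet, and then schedule the meetings.

### 4.1 Choosing the Contacts

Fix $\alpha$ with $1-1/\rho(d)<\alpha<\min\{\beta,1\}$, and put $q=N^{\alpha-1}$. For a graph $H$, let $\mathcal L_H$ be the law obtained by retaining each edge independently with probability $p/q$ and relabelling at random. The following proof uses the orbit method of Wu et al. (2023) with the truncation of Ding and Du (2023).

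**Lemma 5.** *If $H\sim G(N,q)$, then $\mathbf E\,d_{\mathrm{TV}}(\mathcal L_H,\mathcal Q)\to0$.*

*Proof.* Choose $\gamma\in(\rho(d),1/(1-\alpha))$. Let $\mathcal G$ be the class of graphs whose subgraphs all have edge-to-vertex ratio at most $\gamma$, so that $\mathcal Q(\mathcal G)\to1$. The ratio $\Lambda=\mathcal L_H(g)/\mathcal Q(g)$ satisfies $\mathbf E_H\Lambda=1$ for every $g$. It therefore suffices to show that $\mathbf E[\Lambda^2;\,g\in\mathcal G]\le1+o(1)$ when $g\sim\mathcal Q$ is independent of $H$.

Let $y_e$ be the standardized indicator $g_e$ of the edge $e$. The squared correlation between an edge of $H$ and its retained copy is $\vartheta=p(1-q)/(q(1-p))=O(N^{-\alpha})$. Integrating over $H$ gives
$$
\mathbf E_H\Lambda^2=\mathbf E_\sigma\prod_e(1+\vartheta y_ey_{\sigma e}),
$$
where $\sigma$ is a uniform permutation of the vertices. If $\omega$ is the Bernoulli$(p)$ mass function, then
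$$
\omega(g_{\sigma e})(1+\vartheta y_ey_{\sigma e})=\vartheta\,\mathbf 1\{g_{\sigma e}=g_e\}+(1-\vartheta)\,\omega(g_{\sigma e}).
$$

Multiply this identity around an orbit of $n$ pairs and expand. Each term containing a factor of the second kind is a multiple of a probability measure, and these multiples sum to $1-\vartheta^n$. The remaining term gives mass $\vartheta^n$ to each of the two constant configurations. The product is thus a probability measure plus a mass $\vartheta^n$ on the configuration with all $n$ edges present.

Since $\mathcal G$ is closed under taking subgraphs, Burnside's lemma gives
$$
\mathbf E[\Lambda^2;\,g\in\mathcal G]\le\mathbf E_\sigma\sum_{F\in\mathcal G:\ \sigma F=F}\vartheta^{|F|}=\sum_{[F]}\vartheta^{|F|}\le\prod_{[F]\text{ connected}}\big(1-\vartheta^{|F|}\big)^{-1}.
$$
Here $|F|$ counts edges and $[F]$ denotes an isomorphism class. The product runs over the possible components with at least one edge.

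Consider connected graphs with $v\le N$ vertices and $k$ edges. There are at most $4^v$ unlabelled spanning trees, so the number of classes is at most
$$
4^v\binom{v^2}{k-v+1}\le(4\mathrm e)^vv^{k-v+1}.
$$
In $\mathcal G$ we have $k/\gamma\le v\le k+1$. The number of connected classes with $k$ edges is therefore at most $(CN^{1-1/\gamma})^k$. As $\alpha>1-1/\gamma$, the product tends to one. ∎

### 4.2 Scheduling the Meetings

By Lemma 5 and Chernoff's inequality, we can fix graphs $H$ with $d_{\mathrm{TV}}(\mathcal L_H,\mathcal Q)\to0$ and maximum degree $(1+o(1))N^\alpha$. Vizing's theorem splits $H$ into $B=(1+o(1))N^\alpha$ matchings. Since $d<\kappa$, there is a constant period $L>0$ with $\kappa L/(\mathrm e^L-1)>d$.

For large $N$ we have $M\ge N$, so each individual can be given a separate home focus. Divide each period into $B$ equal slots, one for each matching. During its slot, each matched pair meets at the home of one of its members. Individuals are otherwise at home.

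If a pair meets throughout its slot, then $C_e(\tau)\ge\lfloor\tau/L\rfloor L/B$. Since $\mathbf E\lfloor\tau/L\rfloor=1/(\mathrm e^L-1)$, for large $N$ we have
$$
p_e\ge\frac{\kappa L}{(\mathrm e^L-1)B}-O(B^{-2})>\frac pq .
$$
The probability $p_e$ is continuous in the length of the meeting and vanishes at length zero. Shorten each meeting until $p_e=p/q$ exactly. Then $\mathcal L_x=\mathcal L_H$. Each individual meets at most $B$ others and moves at most $2B\le N^\beta$ times per period, which proves Theorem 3.

## 5 Discussion

### 5.1 Two Kinds of Time Scale Separation

Lemmas 1 and 3 require only $\alpha>1/2$. They show that the network law *averaged over migration histories* approaches $\mathcal Q$ whenever $r\ge N^\beta$ with $\beta>1/2$, whatever the value of $d$. When $\rho(d)>2$, there is consequently an intermediate range $r=N^\beta$ with
$$
\tfrac12<\beta<1-1/\rho(d).
$$
In this range, no statistic of a single network distinguishes the process asymptotically from the reference model. Yet given the movements that actually occurred, the law of the anonymized network is asymptotically singular to that model. Checks on mean degree and triangle counts cannot reveal this dependence.

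The equation $\rho(d)=2$ defines the threshold for 2-orientability, $d\approx3.588$ (Cain et al., 2007; Fernholz and Ramachandran, 2007). The simulations of Butts (2019) use $P>1$ and $d\in\{1,2,4,8\}$, so they include cases on both sides. The exponent is $1/2$ for the first two and larger for the others. Since $\rho(d)\ge d/2$, we always have $\beta^*\ge1-2/d$, which is $3/4$ at $d=8$. In particular, no exponent below one suffices for all mean degrees, however movement is organized.

### 5.2 Limitations

The theorems determine exponents and do not describe behavior at $r=N^{\beta^*+o(1)}$. The best exponent over all itineraries remains undetermined when $P=1$ and $\rho(d)<2$. The timetable of Section 4 is tuned to one phase of its period, and we do not know whether its exponent can be attained at a typical observation time. Finally, the test of Section 2.1 requires a subgraph search, and we make no claim that it can be carried out efficiently.

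## 6 Conclusion

Under random migration, the anonymized network becomes asymptotically independent of the migration history, and follows the sparse reference model, once the migration rate has exponent above $\max\{1/2,\,1-1/\rho(d)\}$. The first term comes from triangles formed in crowded foci. The second comes from the need for the contact graph to contain a copy of the densest part of a typical reference network. Pairwise meetings can remove the first obstruction when $P<1$, at least at a chosen observation phase. The second applies to every itinerary. When $P>1$, no pattern of movement improves on the contact volume exponent of Butts's original rule.
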